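\documentclass[a4paper]{article}
\usepackage{amsfonts,amssymb,amsthm,amsmath,booktabs,enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Leb}{\mathcal{L}}
\newcommand{\m}{\mathrm{m}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{On dimension-free complexity constants of interpolation models for derivative-free trust-region algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
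The error constants of interpolation models on well-poised sets grow with the dimension $n$, and the complexity bounds of derivative-free trust-region algorithms inherit this growth. We show that it disappears when a suitable sample set is rotated at random. For each function with $L$-Lipschitz gradient, with probability at least $1-e^{-n}$, the constants for the value, the gradient and the Hessian of the model are at most an absolute multiple of $L$. This holds for minimum Frobenius norm models on explicit well-poised sets whose sizes range from $n+1$ to $(n+1)(n+2)/2$. If the Hessian is Lipschitz, the determined model is fully quadratic with dimension-free constants, and the analogous statement holds in every degree. With $p+1$ points and errors $\kappa\delta^2$ in the data on a ball of radius $\delta$, the constants have order $L+\kappa(\sqrt n+p/n)$, which is optimal. The optimal order for fixed well-poised sets is $(L+\kappa)(\sqrt n+p/n)$, and no fixed set gives a dimension-free Hessian bound for determined quadratic interpolation.
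\end{abstract}

\noindent\textbf{Keywords}: Polynomial interpolation, Derivative-free optimization, Minimum Frobenius norm, Random models, Lebesgue constant

\section{Introduction}\label{sec:intro}

A model-based derivative-free algorithm replaces the objective $f:\R^n\to\R$, on a ball $\overline B(z,\delta)$, by a polynomial $\m$ that takes given values $\gamma_j\approx f(y^j)$ on a sample set $\Y=\{y^0,\dots,y^p\}$. Its worst-case complexity is governed by a number $K$ such that, throughout the ball,
\begin{equation}\label{eq:fl}
\abs{f(x)-\m(x)}\le K\delta^2,\qquad
\norm{\nabla f(x)-\nabla\m(x)}\le K\delta,\qquad
\norm{\nabla^2\m}\le K .
\end{equation}
The first two inequalities say that $\m$ is fully linear. It is fully quadratic if the errors in the value, gradient and Hessian are at most $K\delta^3$, $K\delta^2$ and $K\delta$~\cite{CSV}.

Schwertner and Sobral~\cite{SS}, extending~\cite{VKPS}, expressed $K$ in terms of $n$, $p$, the Lipschitz constant $L$ of $\nabla f$ and the poisedness constant $\Lambda$ of $\Y$, under the relaxed condition
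\begin{equation}\label{eq:relaxed}
\abs{\m(y^j)-f(y^j)}\le\kappa\delta^2 .
\end{equation}
Their constants have order $(L+\kappa)\Lambda n^4$ for determined quadratic models and $(L+\kappa)\Lambda^2n^{3/2}p^{5/2}$ for minimum Frobenius norm models. Other analyses of underdetermined models appear in~\cite{Rob,CHR}. For linear interpolation with $\Lambda=1+O(1/n)$, the order $\sqrt n$ was obtained in~\cite{CS} and extended to inexact values in~\cite{CSS}. We ask how much of this dependence on $n$ is necessary. For a linear model with exact data it can be removed by sampling in a much smaller ball, at the expense of poisedness. That device does not help with the Hessian bound in~\eqref{eq:fl}, which is invariant under scaling.

Random sample sets were brought into trust-region methods in~\cite{BSV12,BSV14}. The closest earlier work that we know concerns random finite differences. Shamir~\cite{Sh} used concentration on the sphere to save a factor $n$ in the second moment of a two-point gradient estimator. Our results for linear models are close to that observation, and our contribution concerns degree two and higher. Feng and Wang~\cite{FW} bounded the bias and variance of gradient and Hessian estimators built on random orthogonal frames. Their Hessian estimator uses four-point differences and is not an interpolant. We are not aware of an earlier dimension-free bound for determined quadratic interpolation on a well-poised set.

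Our contributions are the following.
\begin{itemize}
\item Determined interpolation of any degree $d$, on a randomly rotated lattice of a regular simplex, is as accurate as the Taylor polynomial up to a factor that depends only on $d$ (Theorem~\ref{thm:det}).
\item Minimum Frobenius norm models on suitable subsets of the quadratic lattice satisfy~\eqref{eq:fl} with $K=O(L+\kappa(\sqrt n+p/n))$. The admissible $p$ run from the linear to the determined case in steps of at most $n+1$ (Theorem~\ref{thm:mfn}).
\item These orders are optimal, and randomization is needed to reach them (Theorems~\ref{thm:lower} and~\ref{thm:anyset}).
\end{itemize}

Sections~\ref{sec:det} and~\ref{sec:under} treat determined and underdetermined models. Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:tr} gives two consequences for algorithms. Section~\ref{sec:concl} collects the bounds in a table.

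Throughout, $n\ge2$, $q=(n^2+3n)/2$ and $\B=\overline B(0,1)$. We write $\norm\cdot$ for the Euclidean norm and, for a matrix or multilinear form, for its supremum over unit arguments. The Frobenius norm is $\norm\cdot_F$, and $\norm X_{L^s}=(\E\norm X^s)^{1/s}$ for a random scalar or vector $X$. The Lipschitz constant of $\nabla^{k-1}f$ on $\overline B(z,\delta)$ is denoted by $\abs f_k$. For a model $\m=\sum_j\gamma_j\ell_j$ with Lagrange polynomials $\ell_j$, the set is \emph{$\Lambda$-poised} if $\abs{\ell_j}\le\Lambda$ on the ball for every $j$. Its \emph{Lebesgue constant} $\Leb$ is the maximum of $\sum_j\abs{\ell_j}$ on the ball. The letters $C,c$ denote positive absolute constants, which may change from line to line. Subscripts, as in $C_d$, list the only parameters on which a constant depends.

\section{Determined models}\label{sec:det}

Let $v_0,\dots,v_n$ be the vertices of a regular simplex inscribed in $\B$. Then $\sum_iv_i=0$, $v_i^Tv_j=-1/n$ for $i\ne j$, and $\sum_iv_iv_i^T=\frac{n+1}n\bI$. The barycentric coordinates of $x$ are $\lambda_i(x)=(1+nv_i^Tx)/(n+1)$. They satisfy
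\begin{equation}\label{eq:bary}
\sum_i\lambda_i=1,\qquad \norm\lambda^2=\frac{1+n\norm x^2}{n+1}\le1\qquad(x\in\B).
\end{equation}
The principal lattice of degree $d\ge1$ and its Lagrange polynomials are~\cite{Nic}
\[
\Y_d=\Big\{y_\alpha=\frac1d\sum_i\alpha_iv_i:\ \alpha\in\mathbb Z_{\ge0}^{n+1},\ \sum_i\alpha_i=d\Big\},
\qquad
\ell_\alpha(x)=\prod_i\binom{d\lambda_i(x)}{\alpha_i}.
\]
The lattice has $\binom{n+d}d$ points, which is the dimension of the space of polynomials of degree at most $d$. The set $\Y_2$ consists of the vertices and edge midpoints, and was already used to fit quadratics in~\cite{NM}.

\begin{assumption}\label{ass:Q}
The sample set is $z+\delta Q\Y$, where $\Y\subset\B$ is a reference set and $Q$ is distributed according to the Haar measure on $SO(n)$. The function $f$, the center $z$ and the radius $\delta$ do not depend on $Q$.
\end{assumption}

\begin{assumption}\label{ass:noise}
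The data satisfy $\abs{\gamma_j-f(y^j)}\le\eta$ at all sample points. The errors may depend on $Q$ in any way.
\end{assumption}

Condition~\eqref{eq:relaxed} is the case $\eta=\kappa\delta^2$. We use three known facts.

\begin{lemma}\label{lem:known}
\begin{enumerate}[(i)]
\item A polynomial $P$ of degree at most $d$ satisfies $\max_\B\norm{\nabla^jP}\le d^{2j}\max_\B\abs P$.
\item Every subset of $\B$ contains a $\rho$-net with at most $(1+2/\rho)^n$ points.
\item Let $R$ be Haar distributed on $SO(m)$, $m\ge3$, and let $\Phi$ be a smooth function on a neighborhood of $SO(m)$ in $\R^{m\times m}$. For $s\ge2$,
\[
\norm{\Phi(R)-\E\Phi(R)}_{L^s}\le C\sqrt{s/m}\,\big(\E\norm{\nabla\Phi(R)}_F^s\big)^{1/s}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
For $j=1$, (i) is Kellogg's inequality~\cite{Kel}. Applying it to directional derivatives gives the general case. Part (ii) is the usual volume bound. The Haar measure on $SO(m)$ satisfies a logarithmic Sobolev inequality with constant $O(1/m)$~\cite[Chapter 5]{Mec}, and this implies (iii) by~\cite{AS}.
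\end{proof}

\begin{lemma}\label{lem:sup}
Let $t\ge1$, and let $P$ be a random polynomial of degree at most $d$ with $\norm{P(x)}_{L^{tn}}\le K$ for every $x\in\B$. Then $\max_\B\abs P\le C_dK$ with probability at least $1-e^{-tn}$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:known}(i), $\max_\B\abs P$ is at most twice the maximum over a $1/(2d^2)$-net of $\B$. By (ii), its $L^{tn}$ norm is therefore at most $2(1+4d^2)^{1/t}K$. Apply Markov's inequality.
\end{proof}

The value of a model at a point is a weighted sum of values of $f$. The classical analysis bounds this sum by the $\ell_1$ norm of the weights. We will show that, after rotation, the $\ell_2$ norms of the weights and of their partial sums suffice.

An \emph{array of order $r$} is a family of reals $a=(a_{i_1\dots i_r})$, with indices in $\{0,\dots,n\}$, that vanishes whenever two indices coincide. For $J\subset\{1,\dots,r\}$, let $a^J$ be obtained by summing over the indices whose positions lie outside $J$. Thus $a^\emptyset$ is the sum of all entries. Define a norm by
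\[
[a]^2=\sum_J\norm{a^J}_2^2 ,
\]
where $\norm\cdot_2$ is the Euclidean norm of the entries. Let $a^{k,i}$ be the array of order $r-1$ obtained by fixing the $k$th index at $i$. Then
\begin{equation}\label{eq:slices}
\sum_i[a^{k,i}]^2=\sum_{J\ni k}\norm{a^J}_2^2\le[a]^2 .
\end{equation}

Call a function $F(x_1,\dots,x_r)$ that is smooth near $\B^r$ \emph{admissible} if, for every $J\subset\{1,\dots,r\}$, its derivative taken once in each variable $x_k$, $k\in J$, has norm at most $1$ on $\B^r$. The case $J=\emptyset$ means $\abs F\le1$. Uniform limits on $\B^r$ of such functions are also called admissible. For $S\subset\{0,\dots,n\}$, let $\Gamma_S$ be the subgroup of $SO(n)$ that fixes $v_j$ for all $j\in S$.

The next lemma is the main tool of the paper. Iterating Lemma~\ref{lem:known}(iii) is a known route to higher-order concentration~\cite{AW}. Here each iteration also passes to a smaller subgroup, so that no argument of $F$ is differentiated twice.

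\begin{lemma}\label{lem:key}
Let $a$ be an array of order $r\ge0$ that vanishes whenever an index lies in $S$, and let $h=\abs S+r$. Let $F$ be admissible and $Q$ be Haar distributed on $\Gamma_S$. For $s\ge n$, the sum
\[
\Phi(Q)=\sum_{i_1,\dots,i_r}a_{i_1\dots i_r}F(Qv_{i_1},\dots,Qv_{i_r})
\]
satisfies $\norm{\Phi(Q)}_{L^s}\le C_h(s/n)^{r/2}[a]$.
\end{lemma}
\begin{proof}
The estimate is preserved by uniform limits, so let $F$ be smooth. If $n<2h+3$, use $\abs\Phi\le(n+1)^{r/2}[a]$. Otherwise we fix $h$ and argue by induction on $r$. The case $r=0$ is trivial, so let $r\ge1$.

\emph{The mean.} Take two $r$-tuples of distinct indices outside $S$. Some even permutation of $\{0,\dots,n\}$ fixes $S$ pointwise and maps the first tuple to the second, because two spare indices are available to correct the parity. An even permutation of the vertices is induced by a rotation, which here lies in $\Gamma_S$. By invariance of the Haar measure, $\E F(Qv_{i_1},\dots,Qv_{i_r})$ is the same for all such tuples. Hence $\abs{\E\Phi}\le\abs{a^\emptyset}\le[a]$.

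\emph{The gradient.} We have $\nabla\Phi(Q)=\sum_{k=1}^r\sum_{i\notin S}\Psi_{k,i}(Q)v_i^T$, where
\[
\Psi_{k,i}(Q)=\sum_{i_1,\dots,i_r:\ i_k=i}a_{i_1\dots i_r}\nabla_kF(Qv_{i_1},\dots,Qv_{i_r})\in\R^n .
\]
Fix $k$, $i$ and a unit vector $w$. Let $R$ be Haar distributed on $\Gamma_{S\cup\{i\}}$ and independent of $Q$. Then $QR$ has the law of $Q$, and $QRv_i=Qv_i$. For fixed $Q$, the function
\[
(x_l)_{l\ne k}\longmapsto w^T\nabla_kF(Qx_1,\dots,Qx_{k-1},Qv_i,Qx_{k+1},\dots,Qx_r)
\]
is admissible in $r-1$ variables. As a function of $R$, the quantity $w^T\Psi_{k,i}(QR)$ is thus a sum of the kind in the statement, with array $a^{k,i}$ and index set $S\cup\{i\}$. Apply the induction hypothesis in $R$ and then integrate in $Q$. This gives
\[
\norm{w^T\Psi_{k,i}}_{L^s}\le C_h(s/n)^{(r-1)/2}[a^{k,i}].
\]
The norm of a vector is at most twice its largest inner product with a $1/2$-net of the unit sphere. We can take a net with at most $5^n$ points, and $5^{n/s}\le5$. So the same bound holds for $\norm{\Psi_{k,i}}_{L^s}$ with an extra factor $10$.

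Since $\norm{\sum_iv_iv_i^T}\le2$, we have $\norm{\sum_i\Psi_{k,i}v_i^T}_F^2\le2\sum_i\norm{\Psi_{k,i}}^2$. The triangle inequalities in $L^s$ and $L^{s/2}$, followed by~\eqref{eq:slices}, give
\[
\big(\E\norm{\nabla\Phi}_F^s\big)^{1/s}
\le\sqrt2\sum_{k=1}^r\Big(\sum_i\norm{\Psi_{k,i}}_{L^s}^2\Big)^{1/2}
\le C_h(s/n)^{(r-1)/2}[a].
\]
Finally, $\Gamma_S$ is the rotation group of the orthogonal complement of $\{v_j:j\in S\}$, whose dimension is $n-\abs S\ge\max\{3,n/2\}$. Lemma~\ref{lem:known}(iii) and the bound on the mean complete the induction. There are at most $h$ steps, so the final constant depends only on $h$.
\end{proof}

\begin{remark}\label{rem:adm}
Suppose that $\norm{\nabla^jg}\le1$ on $\B$ for $0\le j<d$, and that $\nabla^{d-1}g$ is $1$-Lipschitz there. If $r\le d$ and $\omega_1,\dots,\omega_r\ge0$ sum to $1$, then $g(\omega_1x_1+\dots+\omega_rx_r)$ is admissible. For smooth $g$ this is the chain rule. In general, approximate $g$ by $\int g((1-\epsilon)x+\epsilon u)\varphi(u)\,du$, where $\varphi$ is a smooth probability density supported in $\frac12\B$.
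\end{remark}

\begin{theorem}\label{thm:det}
The set $\Y_d$ is $C_d$-poised in $\B$ and has $\Leb\le C_dn^{d/2}$. Suppose that Assumptions~\ref{ass:Q} and~\ref{ass:noise} hold with $\Y=\Y_d$, and let $\m$ be the interpolant of degree at most $d$. Let $k\in\{d,d+1\}$, $\abs f_k<\infty$ and $t\ge1$, and put
\[
D=C_d\big(t^{d/2}\abs f_k\,\delta^k+n^{d/2}\eta\big).
\]
With probability at least $1-e^{-tn}$,
\[
\norm{\nabla^jf(x)-\nabla^j\m(x)}\le D\delta^{-j}\qquad\text{for all }x\in\overline B(z,\delta),\ 0\le j<k,
\]
and, if $k=d$, also $\norm{\nabla^d\m}\le D\delta^{-d}$.
\end{theorem}
\begin{proof}
We may take $z=0$ and $\delta=1$. Fix $x\in\B$. For $1\le u\le d$, define $b^u\in\R^{n+1}$ by $b^u_i=\binom{d\lambda_i(x)}u$. This is a polynomial in $\lambda_i$ without constant term. By~\eqref{eq:bary}, $\sum_i\lambda_i=1$ and $\sum_i\abs{\lambda_i}^j\le1$ for $j\ge2$. Therefore
\begin{equation}\label{eq:b}
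\norm{b^u}\le C_d,\qquad\Big|\sum_ib^u_i\Big|\le C_d .
\end{equation}
Grouping the multi-indices $\alpha$ by the size $r$ of their support gives, for any function $g$,
\begin{equation}\label{eq:expand}
\sum_\alpha\ell_\alpha(x)g(Qy_\alpha)
=\sum_{r=1}^d\frac1{r!}\sum_{\substack{u_1+\dots+u_r=d\\u_l\ge1}}\ \sum_{\substack{i_1,\dots,i_r\\\text{distinct}}}
b^{u_1}_{i_1}\cdots b^{u_r}_{i_r}\;g\Big(\sum_l\frac{u_l}dQv_{i_l}\Big).
\end{equation}
The claims on poisedness and on $\Leb$ follow from $\norm{b^u}_\infty\le C_d$ and $\norm{b^u}_1\le C_d\sqrt n$.

Let $a$ be the array of coefficients in the innermost sum. We claim that $[a]\le C_d$. A nonzero entry of $a^J$ equals $\prod_{l\in J}b^{u_l}_{i_l}$ times a second factor. That factor is the sum of $\prod_{l\notin J}b^{u_l}_{i_l}$ over distinct indices outside $I=\{i_l:l\in J\}$. By inclusion--exclusion over coincidences of indices, it is a combination, with coefficients depending only on $r-\abs J$, of products of sums
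\[
\sum_{i\notin I}\ \prod_{l\in J'}b^{u_l}_i,\qquad\emptyset\ne J'\subset\{1,\dots,r\}\setminus J .
\]
Each of these sums is bounded by $C_d$. For $\abs{J'}=1$ this follows from~\eqref{eq:b} and $\abs I\le d$. For $\abs{J'}\ge2$ it follows from~\eqref{eq:b} and the Cauchy--Schwarz inequality. Hence $\norm{a^J}_2\le C_d\prod_{l\in J}\norm{b^{u_l}}$, which proves the claim.

Now let $T$ be the Taylor polynomial of $f$ of degree $k-1$ at $0$, and let $g=f-T$. On $\B$, the derivatives of $g$ of orders $0,\dots,k-1$ are bounded by $\abs f_k$. For both values of $k$ we also have $\abs g_d\le\abs f_k$. Let $P(x)$ be the left side of~\eqref{eq:expand}. Remark~\ref{rem:adm} and Lemma~\ref{lem:key}, with $S=\emptyset$ and $s=tn$, give $\norm{P(x)}_{L^{tn}}\le C_dt^{d/2}\abs f_k$. By Lemma~\ref{lem:sup}, $\max_\B\abs P\le C_dt^{d/2}\abs f_k$ with the stated probability.

Interpolation reproduces $T$, so $\abs{(\m-T)(Qx)-P(x)}\le\Leb\eta$ on $\B$. Lemma~\ref{lem:known}(i) now bounds all derivatives of $\m-T$ by $C_d(t^{d/2}\abs f_k+n^{d/2}\eta)$. The result follows because $f-\m=g-(\m-T)$, and $\nabla^dT=0$ when $k=d$.
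\end{proof}

Take $d=2$, $t=1$ and exact data. The case $k=2$ gives~\eqref{eq:fl} with $K=CL$. The case $k=3$ gives a fully quadratic model with $K=CM$, where $M$ is the Lipschitz constant of $\nabla^2f$. The sample set has exactly $q+1$ points. It is $3$-poised, since its Lagrange polynomials are $\lambda_i(2\lambda_i-1)$ and $4\lambda_i\lambda_j$.

\section{Underdetermined models}\label{sec:under}

We now keep all vertices but only some midpoints. For a simple graph $G$ on $\{0,\dots,n\}$ with edge set $E$, let
\[
\Y_G=\{v_0,\dots,v_n\}\cup\{(v_i+v_j)/2:ij\in E\},\qquad p=n+\abs E .
\]
The \emph{minimum Frobenius norm model} is the quadratic interpolant of the data that minimizes $\norm{\nabla^2\m}_F$. We use the Frobenius norm itself, as in~\cite{Pow}, so that the construction commutes with translations, scalings and rotations. The coefficient norm used in~\cite{CSV,SS} gives half as much weight to the squared off-diagonal entries and is not invariant under rotations.

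\begin{assumption}\label{ass:L}
The gradient of $f$ is $L$-Lipschitz on $\overline B(z,\delta)$, and $\eta=\kappa\delta^2$.
\end{assumption}

\subsection{Minimum Frobenius norm models on an arbitrary graph}

Let $\bN\in\{0,1\}^{(n+1)\times\abs E}$ be the vertex--edge incidence matrix of $G$, and let $\bA=2\bI+\bN\bN^T$. For $x\in\B$ with barycentric coordinates $\lambda$, define
\[
\sigma_i=\lambda_i-\lambda_i^2,\qquad\beta_{ij}=\lambda_i\lambda_j\quad(ij\in E),\qquad\xi=\bA^{-1}(\sigma-\bN\beta).
\]

\begin{lemma}\label{lem:lag}
The minimum Frobenius norm model on $\Y_G$ exists and is unique for all data. The values at $x\in\B$ of the Lagrange polynomials of the midpoints and of the vertices form, respectively, the vectors
\[
\mu=4\beta+4\bN^T\xi,\qquad\nu=\lambda-\tfrac12\bN\mu .
\]
Moreover $\bN\mu=4\sigma-8\xi$, $\norm\mu\le6$, $\norm\nu\le8$ and $\norm{\bN\mu}\le18$. In particular, $\Y_G$ is $8$-poised in $\B$.
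\end{lemma}
\begin{proof}
Let $\gamma_V$ and $\gamma_E$ be the data at the vertices and midpoints. Given the Hessian $H$, the vertex conditions determine the affine part of the model. The remaining conditions prescribe the second differences along the edges:
\[
\tfrac14(v_i-v_j)^TH(v_i-v_j)=\gamma_i+\gamma_j-2\gamma_{ij}\qquad(ij\in E).
\]
A solution in the span of the matrices $(v_i-v_j)(v_i-v_j)^T$ is the unique solution of least Frobenius norm. Since $\lambda_i-\lambda_j$ is a multiple of $(v_i-v_j)^Tx$, we look for
\[
\m(x)=\lambda^T\gamma_V+w^T\zeta,\qquad\zeta_{ij}=(\lambda_i-\lambda_j)^2-\lambda_i-\lambda_j .
\]
Every $\zeta_{ij}$ vanishes at all vertices. Its second difference is $2$ along the edge $ij$, $\frac12$ along an adjacent edge, and $0$ along any other edge. With the positive definite matrix $\bK=2\bI+\bN^T\bN$, the conditions therefore read $\frac12\bK w=\bN^T\gamma_V-2\gamma_E$. This system has a unique solution, and substituting it gives $\mu=-4\bK^{-1}\zeta$ and $\nu=\lambda-\frac12\bN\mu$.

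From $\bK\bN^T=\bN^T\bA$ we get $\bK(\beta+\bN^T\xi)=2\beta+\bN^T\sigma=-\zeta$, which is the formula for $\mu$. It follows that $\bN\mu=4\bN\beta+4(\bA-2\bI)\xi=4\sigma-8\xi$.

By~\eqref{eq:bary}, $\norm\sigma\le2$, $\norm\beta\le1/\sqrt2$ and $\norm{\lambda-2\sigma}\le3$. The singular value decomposition of $\bN$ gives
\[
\norm{\bA^{-1}}\le\tfrac12,\qquad\norm{\bA^{-1}\bN}\le1/\sqrt8,\qquad\norm{\bI-\bN^T\bA^{-1}\bN}\le1 .
\]
Hence $\norm\xi\le5/4$, which bounds $\bN\mu$ and $\nu=\lambda-2\sigma+4\xi$ as stated. Finally, $\mu=4(\bI-\bN^T\bA^{-1}\bN)\beta+4\bN^T\bA^{-1}\sigma$ has norm at most $4\sqrt2$.
\end{proof}

Lemma~\ref{lem:lag} controls everything that Lemma~\ref{lem:key} requires except the total weight of the midpoints. Let $\one$ denote a vector of ones and put
\[
\theta(G)=\max_{x\in\B}\abs{\one^T\mu(x)} .
\]
The next theorem shows that, after rotation, the accuracy on all smooth functions is decided by the accuracy on a single paraboloid.

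\begin{theorem}\label{thm:graph}
Suppose that Assumptions~\ref{ass:Q}, \ref{ass:noise} and~\ref{ass:L} hold with $\Y=\Y_G$, and let $t\ge1$. With probability at least $1-e^{-tn}$, the minimum Frobenius norm model satisfies~\eqref{eq:fl} with
\[
K=C\big(t(1+\theta(G))L+\Leb\kappa\big).
\]
Conversely, for $f(x)=\frac L2(\delta^2-\norm{x-z}^2)$, exact data and every $Q$, the maximum of $\abs{f-\m}$ on the ball is at least $\frac14(\theta(G)-2)L\delta^2$.
\end{theorem}
\begin{proof}
Take $z=0$ and $\delta=1$. Let $T$ be the linear Taylor polynomial of $f$ at $0$, let $g=f-T$, and let
\begin{equation}\label{eq:P}
P(x)=\sum_i\nu_i(x)\,g(Qv_i)+\sum_{ij\in E}\mu_{ij}(x)\,g\Big(\frac{Qv_i+Qv_j}2\Big).
\end{equation}
Fix $x\in\B$. The first sum has the array $\nu$. The second has the array $a$ with $a_{ij}=a_{ji}=\mu_{ij}/2$ on edges and zeros elsewhere. Since $\one^T\nu=1-\one^T\mu$,
\[
[\nu]^2=(1-\one^T\mu)^2+\norm\nu^2,\qquad
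[a]^2=(\one^T\mu)^2+\tfrac12\norm{\bN\mu}^2+\tfrac12\norm\mu^2 .
\]
By Lemma~\ref{lem:lag}, both norms are at most $C(1+\theta(G))$. Remark~\ref{rem:adm} and Lemmas~\ref{lem:key} and~\ref{lem:sup} give, with probability at least $1-e^{-tn}$,
\begin{equation}\label{eq:Pbound}
\max_\B\abs P\le Ct(1+\theta(G))L .
\end{equation}
The model is linear in the data and reproduces affine functions, so $\abs{(\m-T)(Qx)-P(x)}\le\Leb\kappa$ on $\B$. Lemma~\ref{lem:known}(i) then yields~\eqref{eq:fl}, as in Theorem~\ref{thm:det}.

For the converse, $1-\norm x^2$ vanishes at the vertices and equals $\frac{n+1}{2n}$ at the midpoints. Its model takes the value $\frac{n+1}{2n}\one^T\mu(x)$ at $Qx$, while the function itself lies in $[0,1]$ on $\B$.
\end{proof}

Good poisedness alone does not make rotation effective. If $G$ is a matching, then $\mu_{ij}=\lambda_i+\lambda_j-(\lambda_i-\lambda_j)^2$. When the matching covers about half of the vertices, $\theta(G)$ has order $\sqrt n$.

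\subsection{Regular graphs}

For even $k$ with $0\le k\le n$, let $G_k$ join $i$ and $j$ when $i-j\equiv\pm1,\dots,\pm k/2$ modulo $n+1$. For odd $n$, let $G_n$ be the complete graph. In both cases $G_k$ is $k$-regular and
\[
p=n+k(n+1)/2 .
\]
The choice $k=0$ is linear interpolation, $k=2$ uses $2n+2$ points, and $k=n$ is determined quadratic interpolation.

\begin{theorem}\label{thm:mfn}
Every regular graph has $\theta(G)\le2$, and $\Y_{G_k}$ has $\Leb\le C(\sqrt n+p/n)$. Consequently, if Assumptions~\ref{ass:Q}, \ref{ass:noise} and~\ref{ass:L} hold with $\Y=\Y_{G_k}$ and $t\ge1$, then with probability at least $1-e^{-tn}$ the minimum Frobenius norm model satisfies~\eqref{eq:fl} with
\[
K=C\Big(tL+\kappa\Big(\sqrt n+\frac pn\Big)\Big).
\]
\end{theorem}
\begin{proof}
Let $G$ be $k$-regular. Then $\bA\one=(2k+2)\one$ and $2\norm\beta_1\le k\norm\lambda^2$. Also $\one^T\sigma=1-\norm\lambda^2\ge0$. By Lemma~\ref{lem:lag},
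\[
\one^T\mu=\tfrac12\one^T\bN\mu=2\,\one^T\sigma-4\,\one^T\xi
=\frac{2k(1-\norm\lambda^2)+4\,\one^T\beta}{k+1}.
\]
The absolute value of this expression is at most $2k/(k+1)$, so $\theta(G)\le2$.

Now let $G=G_k$. We claim that $\norm{\bA^{-1}}_{\infty\to\infty}\le3/(k+2)$. This is clear for $k=0$, so let $k>0$. Write $\bA=(k+2)\bI+\mathbf W$, where $\mathbf W$ is the adjacency matrix. Adjacent vertices of $G_k$ have at least $k/2-1$ common neighbors, so their rows in $\mathbf W$ differ in at most $k+2$ entries.

Take $u$ with $\norm u_\infty=u_i=1$, and put $\rho=\norm{\bA u}_\infty$. We must show that $\rho\ge(k+2)/3$, and may assume that $\rho\le k+2$. Since $(\mathbf Wu)_i\le\rho-k-2$, some neighbor $j$ of $i$ has $u_j\le-(k+2-\rho)/k$. Then
\[
2\rho\ge(\bA u)_i-(\bA u)_j\ge(k+2)(1-u_j)-(k+2)\ge k+2-\rho ,
\]
which proves the claim.

By symmetry of $\bA$, the same bound holds for $\norm{\bA^{-1}}_{1\to1}$. Hence
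\[
\norm{\bN^T\xi}_1\le k\norm\xi_1\le3\big(\norm\sigma_1+2\norm\beta_1\big)\le3\big(\sqrt{n+1}+1+k\big).
\]
Together with $4\norm\beta_1\le2k$ and $\norm\nu_1\le8\sqrt{n+1}$, this gives
\[
\norm\mu_1+\norm\nu_1\le20\sqrt{n+1}+14k+12 .
\]
Since $k\le2p/n$, the bound on $\Leb$ follows. Theorem~\ref{thm:graph} gives the last assertion.
\end{proof}

\begin{remark}
In~\cite{SS} the center $z$ is a sample point. This can be arranged at the cost of larger constants. Place the reference set in the ball $B'$ with center $z-\delta v_0/2$ and radius $\delta/2$, and draw $Q$ from $\Gamma_{\{0\}}$. Then $z$ is the image of $v_0$.

Lemma~\ref{lem:key} with $S=\{0\}$ extends to arrays in which the index $0$ occurs. The tuples with $i_k=0$ give the array $a^{k,0}$, with one argument of $F$ frozen at $v_0$, and $[a^{k,0}]\le[a]$. The tuples avoiding $0$ form an array of norm at most $(1+\sqrt2r)[a]$. The proofs above therefore bound $\m-T$ on $B'$, where $T$ is taken at the center of $B'$. By the extremal property of Chebyshev polynomials, the maximum of a polynomial of degree $d$ grows by a factor of at most $6^d$ when the radius of $B'$ is tripled. The tripled ball contains $\overline B(z,\delta)$.
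\end{remark}

\section{Lower bounds}\label{sec:lower}

We take $z=0$ and $\delta=1$. A \emph{linear interpolation rule of degree $d$} on $\{y^0,\dots,y^p\}\subset\B$ is a map $\gamma\mapsto\sum_j\gamma_j\ell_j$ that reproduces affine functions, where the $\ell_j$ have degree at most $d$, $\ell_j(y^j)=1$, and $\ell_j(y^i)=0$ for $i\ne j$. This covers determined models and both versions of the minimum Frobenius norm model.

Part (i) below uses the averaging argument familiar from projection constants. In the determined case, estimates of this kind are known: see~\cite{NU} for $d=1$ and~\cite{DGMMM} for polynomials on spheres.

\begin{theorem}\label{thm:lower}
Consider any linear interpolation rule of degree $d$.
\begin{enumerate}[(i)]
\item Its Lebesgue constant satisfies $\Leb\ge c_d(\sqrt n+p\,n^{-d/2})$. For $f=0$, some data satisfying Assumption~\ref{ass:noise} give $\max_\B\abs{f-\m}=\Leb\eta$.
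\item If the set is $\Lambda$-poised, then for each $k\ge1$ there is a smooth $f$ with $\abs f_k\le1$ whose model from exact data has $\max_\B\abs{f-\m}\ge c_{d,k}(\Leb-1)/\Lambda^k$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Apply Lemma~\ref{lem:known}(i) to $\sum_j\pm\ell_j$ for all choices of signs. For $0\le r\le d$ and any vectors $u_1,\dots,u_r$, this gives
\[
\sum_j\abs{\nabla^r\ell_j(0)[u_1,\dots,u_r]}\le d^{2r}\Leb\prod_l\norm{u_l}.
\]
Let the $u_l$ be independent standard Gaussian vectors. Every $r$-linear form $U$ satisfies $\E\abs{U[u_1,\dots,u_r]}\ge(2/\pi)^{r/2}\norm U$. To see this, take unit vectors $w_l$ at which the norm is attained, condition on the numbers $w_l^Tu_l$, and apply Jensen's inequality. Therefore
\[
\sum_j\norm{\nabla^r\ell_j(0)}\le d^{2r}(\pi n/2)^{r/2}\Leb .
\]
By Taylor's formula, $1=\ell_j(y^j)\le\sum_{r=0}^d\norm{\nabla^r\ell_j(0)}$. Summing over $j$ gives $p+1\le C_dn^{d/2}\Leb$. Next, differentiate $\sum_j\ell_j(x)y^j=x$ at $0$ and take the trace. This gives $n\le\sum_j\norm{\nabla\ell_j(0)}\le C_d\sqrt n\,\Leb$, and the bound on $\Leb$ follows.

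Let $x^*$ maximize $\sum_j\abs{\ell_j}$ on $\B$, and let $s_j$ be the sign of $\ell_j(x^*)$. The data $\gamma_j=s_j\eta$ give the stated error.

(ii) For $i\ne j$ we have $1=\ell_j(y^j)-\ell_j(y^i)\le d^2\Lambda\norm{y^j-y^i}$. So the points are at mutual distance at least $\rho=1/(d^2\Lambda)$. Fix a smooth $\varphi:\R\to[0,1]$ with $\varphi(0)=1$ that vanishes on $[1/9,\infty)$. The $k$th derivative of $\varphi(\norm x^2)$ has norm at most some $C_k$, independently of $n$. The terms of
\[
f(x)=\frac{\rho^k}{C_k}\sum_js_j\,\varphi\big(\norm{x-y^j}^2/\rho^2\big)
\]
have disjoint supports. Hence $\abs f_k\le1$ and $\m(x^*)-f(x^*)\ge\rho^k(\Leb-1)/C_k$.
\end{proof}

Part (i) applies to each realization of a random set, so the terms in $\eta$ and $\kappa$ in Theorems~\ref{thm:det} and~\ref{thm:mfn} are optimal. Part (ii) says nothing about badly poised sets, such as finite-difference stencils with several small step sizes. The next result covers them. It combines a random projection, in the spirit of~\cite{JL}, with the extension theorem of Wells.

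\begin{theorem}\label{thm:anyset}
Let $\Y$ be any set of $q+1$ points that is poised for quadratic interpolation, and let $L>0$. There is a function $f$ with $L$-Lipschitz gradient on $\R^n$ whose quadratic interpolant on $\Y$ has
\[
\norm{\nabla^2\m}=\frac L2\sqrt{\frac n{\ln(q+1)}} .
\]
\end{theorem}
\begin{proof}
Let $\rho=2\sqrt{\ln(q+1)/n}$. If $w$ is uniform on the unit sphere and $u$ is a unit vector, then $\abs{w^Tu}>\rho$ has probability at most $2e^{-n\rho^2/2}=2/(q+1)^2$. There are $q(q+1)/2$ pairs of sample points. So some unit vector $w$ satisfies $\abs{w^T(y-y')}\le\rho\norm{y-y'}$ for all $y,y'\in\Y$. The quadratic $P(x)=\frac L{2\rho}(w^Tx)^2$ then has $\norm{\nabla P(y)-\nabla P(y')}\le L\norm{y-y'}$ on $\Y$.

By the theorem of Wells~\cite{Wel}, values $f_y$ and gradients $g_y$ given on $\Y$ extend to a function with $L$-Lipschitz gradient on $\R^n$ if, for all $y,y'\in\Y$,
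\[
f_{y'}-f_y-\tfrac12(g_y+g_{y'})^T(y'-y)\le\tfrac L4\norm{y-y'}^2-\tfrac1{4L}\norm{g_y-g_{y'}}^2 .
\]
For the values and gradients of $P$, the left side is zero and the right side is nonnegative. The extension $f$ agrees with $P$ on $\Y$, so $\m=P$ and $\norm{\nabla^2\m}=L/\rho$.
\end{proof}

\section{Consequences for trust-region algorithms}\label{sec:tr}

In this section $\nabla f$ is $L$-Lipschitz on $\R^n$. If an algorithm keeps the same rotation throughout, its iterates depend on $Q$ and Assumption~\ref{ass:Q} fails. The small failure probability in Theorem~\ref{thm:mfn} limits the loss to a logarithm.

\begin{corollary}\label{cor:uniform}
Let $0<\delta_{\min}\le R$. With probability at least $1-e^{-n}$ over a single rotation $Q$, the bounds of Theorem~\ref{thm:mfn} hold with $t=1+2\ln(3nR/\delta_{\min})$, simultaneously for all $z\in\overline B(0,R)$ and all $\delta\in[\delta_{\min},R]$.
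\end{corollary}
\begin{proof}
For center $z$ and radius $\delta$, the function $g$ in~\eqref{eq:P} is
\[
g_{z,\delta}(x)=\frac1\delta\int_0^1\big(\nabla f(z+u\delta x)-\nabla f(z)\big)^Tx\,du .
\]
On $\B$ we have $\abs{g_{z,\delta}-g_{z',\delta'}}\le L(2\norm{z-z'}+\abs{\delta-\delta'})/\delta_{\min}$. Take nets of mesh $\delta_{\min}/n$ for the centers and the radii, with at most $(3nR/\delta_{\min})^{n+1}$ pairs in all. By a union bound, \eqref{eq:Pbound} holds for all these pairs with probability at least $1-e^{-n}$. Moving from any pair to a nearest one in the nets changes $P$ by at most $3L\Leb/n\le CL$. The rest of the proof of Theorem~\ref{thm:graph} is deterministic.
\end{proof}

Drawing a new rotation at every iteration avoids the logarithm. Consider the following method of order $j\in\{1,2\}$, with exact values. Iteration $i$ builds a model $\m_i$ on $x_i+\delta_iQ_i\Y$, where $\Y$ is any $\Y_{G_k}$ if $j=1$, and $\Y=\Y_2$ if $j=2$. Let $x_i^+$ minimize $\m_i$ on $\overline B(x_i,\delta_i)$, and let $r_i=\m_i(x_i)-\m_i(x_i^+)$. The iteration is successful if
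\[
r_i\ge\delta_i^{j+1}\qquad\text{and}\qquad f(x_i)-f(x_i^+)\ge r_i/2 .
\]
In that case the method moves to $x_i^+$ and doubles the radius. Otherwise it stays at $x_i$ and halves the radius. Put $\chi_1=\norm{\nabla f}$ and $\chi_2=\max\{\norm{\nabla f},-\lambda_{\min}(\nabla^2f)\}$.

\begin{corollary}\label{cor:tr}
Let $f$ be bounded below and, if $j=2$, let $\nabla^2f$ be $M$-Lipschitz. For $0<\epsilon\le1$, the first index $\tau$ with $\chi_j(x_\tau)\le\epsilon$ satisfies $\E\tau=O(\epsilon^{-j-1})$. The constant depends only on $L$, $\delta_0$, $f(x_0)-\inf f$ and, if $j=2$, $M$.
\end{corollary}
\begin{proof}
Let $K=CL$ if $j=1$ and $K=CM$ if $j=2$. Call $\m_i$ accurate if $\abs{f-\m_i}\le K\delta_i^{j+1}$ on its ball. By Theorems~\ref{thm:mfn} and~\ref{thm:det}, given the past, this fails with probability at most $e^{-n}<1/7$.

Suppose that $i<\tau$, that $\m_i$ is accurate, and that $\delta_i\le b\epsilon$, where $b>0$ is small enough in terms of $L$ and $M$. A step along the negative gradient or along a direction of most negative curvature shows that $f$ decreases by at least $\epsilon\delta_i^j/4$ somewhere in the ball. Thus
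\[
r_i\ge\epsilon\delta_i^j/4-2K\delta_i^{j+1}\ge\max\{1,4K\}\delta_i^{j+1}.
\]
The actual decrease is at least $r_i-2K\delta_i^{j+1}\ge r_i/2$, so the iteration is successful.

We now count iterations as in~\cite{CaS}. Let $\bar\delta$ be the largest number of the form $2^{-l}\delta_0$, $l=0,1,\dots$, that is at most $b\epsilon$. Consider the first $\tau'=\min\{\tau,N\}$ iterations. At most $N_s=2(f(x_0)-\inf f)/\bar\delta^{j+1}$ of them are successful with $\delta_i\ge\bar\delta$. Hence at most $N_s+\log_2(\delta_0/\bar\delta)$ are unsuccessful with $\delta_i>\bar\delta$. The successful iterations with $\delta_i<\bar\delta$ are no more numerous than the unsuccessful ones with $\delta_i\le\bar\delta$, and the latter all have inaccurate models. Therefore
\[
\E\tau'\le2N_s+\log_2(\delta_0/\bar\delta)+\tfrac27\E\tau' .
\]
Rearrange and let $N\to\infty$.
\end{proof}

The expected numbers of evaluations are $O(p\epsilon^{-2})$ and $O(n^2\epsilon^{-3})$. For $p=O(n)$, the first can be compared with the bound $O(n^{3/2}\epsilon^{-2})$ in~\cite{CSS} for deterministic sampling at the trust-region radius. The order $n\epsilon^{-2}$ is already known for smaller difference steps and for random subspaces~\cite{CS}. Here it is reached by full-space interpolation on sets that are well poised in the trust region.

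\section{Conclusions}\label{sec:concl}

For interpolation models, the dependence on the dimension has two sources. The part caused by the curvature of $f$ is removed by randomly rotating a suitable sample set. The part caused by errors in the data cannot be removed by any linear interpolation rule.

Table~\ref{tab} lists the optimal orders. The upper bounds for rotated sets are Theorems~\ref{thm:det} and~\ref{thm:mfn}. Those for fixed sets hold for the same sets without rotation, by the inequality $\abs{\m-T}\le\Leb(\abs f_k\delta^k+\eta)$ and Lemma~\ref{lem:known}(i). The lower bounds come from Theorem~\ref{thm:lower}. A term of order $\abs f_k$ is also unavoidable, as any fixed nonpolynomial function of one coordinate shows.

\begin{table}[ht]
\centering\small
\begin{tabular}{lcll}
\toprule
\textbf{Model type} & $k$ & \textbf{Best fixed set, $\Lambda=O(1)$} & \textbf{Rotated set}\\
\midrule
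Linear determined & $2$ & $(L+\kappa)\sqrt n$ & $L+\kappa\sqrt n$\\
Min.\ Frobenius norm & $2$ & $(L+\kappa)(\sqrt n+p/n)$ & $L+\kappa(\sqrt n+p/n)$\\
Quadratic determined & $2$ & $(L+\kappa)n$ & $L+\kappa n$\\
Quadratic determined & $3$ & $(M+\kappa)n$ & $M+\kappa n$\\
Degree $d$ determined & $d+1$ & $(\abs f_{d+1}+\kappa)n^{d/2}$ & $\abs f_{d+1}+\kappa n^{d/2}$\\
\bottomrule
\end{tabular}
\caption{Optimal order of $K$ in the bounds $\norm{\nabla^j(f-\m)}\le K\delta^{k-j}$, $0\le j<k$, for data errors $\eta=\kappa\delta^k$, up to factors that depend only on the degree. Here $L=\abs f_2$, $M=\abs f_3$, and $p$ is as in Theorem~\ref{thm:mfn}. For $k=2$, $K$ also bounds $\norm{\nabla^2\m}$. The last column holds with probability at least $1-e^{-n}$.}\label{tab}
\end{table}

We have not tried to optimize the absolute constants. Two questions remain open. The first is whether independent uniform sample points also give dimension-free constants for minimum Frobenius norm models. The second is whether such constants can be maintained when only one sample point is replaced per iteration, as in Powell's methods.

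\begin{thebibliography}{99}\small
\bibitem{AW} R. Adamczak and P. Wolff. Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order. \emph{Probab. Theory Related Fields} 162, 2015.
\bibitem{AS} S. Aida and D. Stroock. Moment estimates derived from Poincar\'e and logarithmic Sobolev inequalities. \emph{Math. Res. Lett.} 1, 1994.
\bibitem{BSV12} A. S. Bandeira, K. Scheinberg and L. N. Vicente. Computation of sparse low degree interpolating polynomials and their application to derivative-free optimization. \emph{Math. Program.} 134, 2012.
\bibitem{BSV14} A. S. Bandeira, K. Scheinberg and L. N. Vicente. Convergence of trust-region methods based on probabilistic models. \emph{SIAM J. Optim.} 24, 2014.
\bibitem{CaS} C. Cartis and K. Scheinberg. Global convergence rate analysis of unconstrained optimization methods based on probabilistic models. \emph{Math. Program.} 169, 2018.
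\bibitem{CS} A. Chaudhry and K. Scheinberg. On complexity of model-based derivative-free methods. arXiv:2510.14935, 2025.
\bibitem{CSS} A. Chaudhry, K. Scheinberg and S. Sun. Powell-style model-based derivative-free optimization with complexity guarantees. arXiv:2609.09441, 2026.
\bibitem{CHR} Y. Chen, W. Hare and L. Roberts. Accuracy and relationships of quadratic models in derivative-free optimization. arXiv:2605.12819, 2026.
\bibitem{CSV} A. R. Conn, K. Scheinberg and L. N. Vicente. \emph{Introduction to Derivative-Free Optimization}. SIAM, 2009.
\bibitem{DGMMM} A. Defant, D. Galicer, M. Mansilla, M. Masty{\l}o and S. Muro. Minimal projections onto spaces of polynomials on real Euclidean spheres. Preprint, 2024.
\bibitem{FW} Y. Feng and T. Wang. Stochastic zeroth-order gradient and Hessian estimators: variance reduction and refined bias bounds. \emph{Inf. Inference} 12, 2023.
\bibitem{JL} W. B. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. \emph{Contemp. Math.} 26, 1984.
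\bibitem{Kel} O. D. Kellogg. On bounded polynomials in several variables. \emph{Math. Z.} 27, 1928.
\bibitem{Mec} E. S. Meckes. \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge University Press, 2019.
\bibitem{NM} J. A. Nelder and R. Mead. A simplex method for function minimization. \emph{Comput. J.} 7, 1965.
\bibitem{NU} M. V. Nevskii and A. Yu. Ukhalov. Linear interpolation on a Euclidean ball in $\R^n$. \emph{Model. Anal. Inf. Syst.} 26, 2019.
\bibitem{Nic} R. A. Nicolaides. On a class of finite elements generated by Lagrange interpolation. \emph{SIAM J. Numer. Anal.} 9, 1972.
\bibitem{Pow} M. J. D. Powell. Least Frobenius norm updating of quadratic models that satisfy interpolation conditions. \emph{Math. Program.} 100, 2004.
\bibitem{Rob} L. Roberts. Model construction for convex-constrained derivative-free optimization. arXiv:2403.14960, 2024.
\bibitem{SS} A. E. Schwertner and F. N. C. Sobral. On complexity constants of linear and quadratic models for derivative-free trust-region algorithms. arXiv:2205.11358, 2022.
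\bibitem{Sh} O. Shamir. An optimal algorithm for bandit and zero-order convex optimization with two-point feedback. \emph{J. Mach. Learn. Res.} 18, 2017.
\bibitem{VKPS} A. Verd\'erio, E. W. Karas, L. G. Pedroso and K. Scheinberg. On the construction of quadratic models for derivative-free trust-region algorithms. \emph{EURO J. Comput. Optim.} 5, 2017.
\bibitem{Wel} J. C. Wells. Differentiable functions on Banach spaces with Lipschitz derivatives. \emph{J. Differential Geom.} 8, 1973.
\end{thebibliography}

\end{document}
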